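# Design-Adaptive Uniform Convergence Rates for Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when a single regression estimator can attain, uniformly over $R^d$ and for every distribution of the regressors, the convergence rate available when that distribution is known. For random samples with bounded conditional variance and a regression function in a given Hölder ball of order $s$, such an estimator exists if and only if $s\le1$ or $d\le 2s+1$. It needs no trimming of the sample space and no condition on the density or tails of the regressors. In all other cases every estimator loses a power of the sample size for some distribution.

## 1 Introduction

This paper determines when nonparametric regression can adapt to the design, that is, to the distribution $P$ of the regressors. A statistician who knows $P$ has a best rate of convergence at each point of $R^d$. We ask whether one estimator, which does not know $P$, can attain these rates for all designs and all points together.

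Stone (1982) found the optimal uniform rate when the design density is bounded away from zero. Fan (1992, 1993) showed that the local linear estimator adapts to a regular design and is nearly minimax there. Masry (1996) obtained uniform rates on compact sets for time series.

Outside regular regions much less is known. Hansen (2004) proves that kernel averages converge uniformly over the entire sample space. For regression, however, he follows Andrews (1995) in discarding the points where the density is below a level $\delta_n$. He pays a factor $\delta_n^{-2}$ and leaves the local linear case open. The published version (Hansen, 2008) treats that case, but retains the trimming and a penalty in $\delta_n$.

Design-dependent rates are available in special settings. Gaïffas (2005, 2009) treats one regressor with a vanishing density. Guerre (2000), Schmidt-Hieber and Zamolodtchikov (2024) and Bettinger, Portier and Saumard (2025) treat Lipschitz functions, and the case $s\le1$ below is close to their work. Bickel and Li (2007) treat smooth manifolds. In density estimation, Bertin and Klutchnikoff (2026) show that a scalar bandwidth can be suboptimal at a cusp of the domain. To our knowledge, no earlier result decides whether adaptation to all designs is possible.

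We answer this question for random samples and Hölder balls of any order $s$. Adaptation is possible exactly when $s\le1$ or $d\le2s+1$. For $1<s<(d-1)/2$ every estimator loses a power of $n$, even with normal errors and a smooth positive density. For the class $s=2$ associated with local linear regression, adaptation is thus possible with five regressors and impossible with six. The local linear estimator itself, with a nonnegative kernel and a bandwidth chosen from the regressors, already fails with two.

Our benchmark is the modulus of continuity of Donoho and Liu (1991). Our weights are the fixed-design minimax weights of Donoho (1994), used also by Armstrong and Kolesár (2018) and, under Donsker conditions, by Hirshberg and Wager (2021). The new step in the upper bound is a comparison of the sample and population moduli for arbitrary $P$. The usual entropy bound of Kolmogorov and Tikhomirov (1959) would lead to the boundary $d=2s$. We gain one dimension because the relevant functions need to be approximated accurately only near their zeros, which form a thin set. This builds on ideas of Yomdin (1984) and Phong and Stein (1997).

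The lower bound perturbs the design and the regression function together, as Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) do for nonlinear functionals. It also uses a signed de Finetti representation of the kind studied by Kerns and Székely (2006).

Section 2 states the main results. Section 3 applies them to regions of low density, and Section 4 concerns the local linear estimator. All proofs are collected in the Appendix.

## 2 Basic Results

Fix $s>0$ and let $\ell$ be the largest integer strictly less than $s$. For $g:R^d\to R$, let $\|g\|_s$ be the smallest number that bounds $g$ and its partial derivatives up to order $\ell$, and is a Hölder constant of exponent $s-\ell$ for those of order $\ell$.

**Assumption 1** *The pairs $(X_i,Y_i)\in R^d\times R$, $i=1,\dots,n$, $n\ge3$, are independent and identically distributed, with $Y_i=m(X_i)+e_i$, $E(e_i\mid X_i)=0$ and $E(e_i^2\mid X_i)\le\sigma^2$.*

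**Assumption 2** *$\|m\|_s\le L$, where $s$ and $L$ are known.*

The distribution $P$ of $X_i$ is unrestricted. It may be singular, and it need not have any moments. Throughout, $L,\sigma>0$, and unless stated otherwise $c$ and $C$ are positive constants depending only on $(d,s,L,\sigma)$. In particular they do not depend on $P$.

Write $\|g\|_P^2=\int g^2dP$ and define

$$\omega_P(x,\varepsilon)=\sup\{g(x):\ \|g\|_s\le1,\ \|g\|_P\le\varepsilon\},\qquad r_n=\left(\frac{\log n}{n}\right)^{1/2}. \tag{1}$$

Constant functions and rescaling show that

$$\omega_P(x,\varepsilon)\ge\min(\varepsilon,1),\qquad \omega_P(x,a\varepsilon)\le a\,\omega_P(x,\varepsilon)\quad\text{for } a\ge1. \tag{2}$$

We first record what is possible when $P$ is known. This is essentially the argument of Donoho and Liu (1991).

**Theorem 1** *Under Assumptions 1 and 2, the following hold for every $P$.*

*(a) With $N(0,\sigma^2)$ errors, every estimator of $m(x)$ has mean squared error at least $c\,\omega_P(x,n^{-1/2})^2$ for some $m$.*

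*(b) For some function $G$ depending on $(P,x,n)$, the average $n^{-1}\sum_iY_iG(X_i)$ has mean squared error at most $C\omega_P(x,n^{-1/2})^2$.*

*(c) Some estimator $m^*$ depending on $P$ satisfies, with probability at least $1-Cn^{-2}$,*

$$\sup_{x\in R^d}\frac{|m^*(x)-m(x)|}{\omega_P(x,r_n)}\le C. \tag{3}$$

For the uniform design on a cube, $\omega_P(x,r_n)$ is of order $(\log n/n)^{s/(2s+d)}$ on the cube. This is Stone's optimal rate, so the logarithm in (3) cannot be removed in general.

We call a sequence of estimators *design adaptive* if it does not depend on $P$ and satisfies (3) with probability tending to one, uniformly over all models allowed by Assumptions 1 and 2.

Our candidate is as follows. For $x\in R^d$ and $\lambda\ge1$, let $w(x,\lambda)\in R^n$ minimize

$$\sup_{\|g\|_s\le1}\Big(g(x)-\sum_{i=1}^nw_ig(X_i)\Big)^2+\lambda|w|^2. \tag{4}$$

The criterion is strongly convex in $w$ and continuous in the regressors, so the minimizer is unique and measurable. For estimation at one point, set $\bar m(x)=\sum_iw_i(x,1)Y_i$.

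For uniform estimation, let $s_0=\min(s,1)$, $\lambda_n=(3+d/s_0)\log n$ and $[y]_b=\max(-b,\min(b,y))$. At each point $x$ of the grid $n^{-1/s_0}Z^d$, take $w=w(x,\lambda_n)$ and set

$$\hat m(x)=\Big[\sum_{i=1}^n[w_iY_i]_{|w|/\sqrt{\lambda_n}}\Big]_L. \tag{5}$$

Elsewhere use the value at a nearest grid point. Finally, define

$$b_n=\begin{cases}1,&d<2s+1\\ \log n,&d=2s+1\\ n^{1-2s/(d-1)},&d>2s+1\end{cases}\qquad\qquad \gamma=\begin{cases}0,&s\le1\\ \dfrac{s-1}{4s-2},&s>1.\end{cases}$$

The next two theorems are our main results.

**Theorem 2** *Under Assumptions 1 and 2, for every $P$ and $x$,*

$$\left(E|\bar m(x)-m(x)|^2\right)^{1/2}\le Cb_n^{\gamma}\,\omega_P(x,n^{-1/2}), \tag{6}$$

*and with probability at least $1-Cn^{-2}$,*

$$\sup_{x\in R^d}\frac{|\hat m(x)-m(x)|}{\omega_P(x,r_n)}\le C\left(1+\frac{b_n}{\log n}\right)^{\gamma}. \tag{7}$$

**Theorem 3** *Let $s>1$ and $d>2s+1$, and let Assumption 1 hold with $N(0,\sigma^2)$ errors independent of the regressors. Set*

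$$\kappa_*=\frac{(s-1)(d-1-2s)}{(4s-2)(d-1)+4(s-1)}.$$

*For every $x$ and every $\kappa<\kappa_*$,*

$$\liminf_{n\to\infty}\ \inf_T\ \sup_{P,\ \|m\|_s\le L}\Pr\big(|T-m(x)|>n^{\kappa}\omega_P(x,r_n)\big)\ge\frac12, \tag{8}$$

*where $T$ ranges over all estimators. Furthermore, for every $t>0$ there are $\kappa>0$ and $B<\infty$ such that (8) holds with $P$ restricted to have an everywhere positive density $f$ with $\|f\|_t\le B$.*

Together they give the following.

**Corollary 1** *A design-adaptive estimator exists if and only if $s\le1$ or $d\le2s+1$.*

When $s\le1$ or $d<2s+1$, (6) matches Theorem 1(a) without any logarithm. The estimator $\bar m$ is then minimax up to a constant at every point, for every design and every sample size.

When $1<s<(d-1)/2$, knowledge of $P$ changes the attainable rate, although the regressors are ancillary for $m$. Brown (1990) found a related effect on admissibility. We do not determine the exact power of $n$ that is lost. For $s=2$ and $d\ge6$, our bounds place it between $(d-5)/(6d-2)$ and $(d-5)/(6d-6)$.

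Theorem 2 extends by thinning to stationary time series with absolute regularity coefficients $\beta_q$. The sample formed by every $q$th observation is within total variation distance $n\beta_q/q$ of a random sample. If $\beta_q$ decays geometrically, $q$ can be taken of order $\log n$. Then (7) holds for the thinned sample with $r_n$ replaced by $n^{-1/2}\log n$, and with constants that also depend on the decay. We do not cover series that are only strong mixing, or the unbounded regression functions allowed by Hansen (2004).

## 3 Regions of Low Density

Explicit rates follow from (7) by bounding the modulus. The same estimator $\hat m$ is used in both parts of the next result.

**Theorem 4** *Let Assumptions 1 and 2 hold, with $s\le1$ or $d\le2s+1$.*

*(a) If $P$ has a density $f$ with bounded second derivatives and $0<\delta_n\le1$, then*

$$\sup_{f(x)\ge\delta_n}|\hat m(x)-m(x)|=O_p\left(\Big(\frac{\log n}{n\delta_n}\Big)^{s/(2s+d)}+r_n\delta_n^{-(d+2)/4}\right).$$

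*(b) If $P$ is standard normal, then*

$$\sup_{|x|\le\max_i|X_i|}|\hat m(x)-m(x)|=O_p\left(\Big(\frac{\log\log n}{\sqrt{\log n}}\Big)^{s}\right).$$

For $s=2$ and $d\le5$, part (a) gives consistency for $\delta_n$ almost as small as $n^{-2/(d+2)}$. The bounds for the Nadaraya-Watson estimator in Hansen (2004) and Hansen (2008), which allow dependent data, stop near $n^{-1/(d+4)}$ and $n^{-2/(d+4)}$ respectively. Part (b) covers the whole range of the sample.

## 4 Local Linear Estimator

With a nonnegative kernel, the Nadaraya-Watson and local linear estimators at $x$ have the form

$$\tilde m(x)=\sum_{i=1}^nK_i\,l(X_i)\,Y_i,\qquad K_i\ge0,\quad l\text{ affine}. \tag{9}$$

We allow $K_i$ and $l$ to depend in any way on $x$, on $P$ and on all the regressors, but not on $m$ or the responses. This includes matrix bandwidths, nearest-neighbor bandwidths and ridge corrections.

**Theorem 5** *Let $d=s=2$, and let Assumption 1 hold with $N(0,\sigma^2)$ errors independent of the regressors. For every large $n$ there are $P$ and $x$ such that every estimator of the form (9) satisfies*

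$$\sup_{\|m\|_2\le L}\left(E|\tilde m(x)-m(x)|^2\right)^{1/2}\ge c\,n^{1/16}\,\omega_P(x,n^{-1/2}),$$

*where $\|m\|_2$ is the Hölder norm of order two.*

By (6), $\bar m$ has no such loss in this case. The design consists of close pairs of points along a parabola. Efficient estimation takes a difference within every pair, while the weights in (9) can change sign within at most two.

## References

[1] Andrews, D.W.K. (1995): "Nonparametric kernel estimation for semiparametric models," *Econometric Theory*, 11, 560-596.

[2] Armstrong, T.B. and M. Kolesár (2018): "Optimal inference in a class of regression models," *Econometrica*, 86, 655-683.

[3] Bertin, K. and N. Klutchnikoff (2026): "A minimax theory for pointwise density estimation on geometrically complex domains," arXiv:2611.38359.

[4] Bettinger, J., F. Portier and A. Saumard (2025): "On the pointwise and sup-norm errors for local regression estimators," arXiv:2507.07132.

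[5] Bickel, P.J. and B. Li (2007): "Local polynomial regression on unknown manifolds," *IMS Lecture Notes-Monograph Series*, 54, 177-186.

[6] Brown, L.D. (1990): "An ancillarity paradox which appears in multiple linear regression," *Annals of Statistics*, 18, 471-493.

[7] Donoho, D.L. (1994): "Statistical estimation and optimal recovery," *Annals of Statistics*, 22, 238-270.

[8] Donoho, D.L. and R.C. Liu (1991): "Geometrizing rates of convergence, III," *Annals of Statistics*, 19, 668-701.

[9] Fan, J. (1992): "Design-adaptive nonparametric regression," *Journal of the American Statistical Association*, 87, 998-1004.

[10] Fan, J. (1993): "Local linear regression smoothers and their minimax efficiencies," *Annals of Statistics*, 21, 196-216.

[11] Gaïffas, S. (2005): "Convergence rates for pointwise curve estimation with a degenerate design," *Mathematical Methods of Statistics*, 14, 1-27.

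[12] Gaïffas, S. (2009): "Uniform estimation of a signal based on inhomogeneous data," *Statistica Sinica*, 19, 427-447.

[13] Guerre, E. (2000): "Design adaptive nearest neighbor regression estimation," *Journal of Multivariate Analysis*, 75, 219-244.

[14] Hansen, B.E. (2004): "Uniform convergence rates for nonparametric estimation," working paper, University of Wisconsin.

[15] Hansen, B.E. (2008): "Uniform convergence rates for kernel estimation with dependent data," *Econometric Theory*, 24, 726-748.

[16] Hirshberg, D.A. and S. Wager (2021): "Augmented minimax linear estimation," *Annals of Statistics*, 49, 3206-3227.

[17] Kerns, G.J. and G.J. Székely (2006): "De Finetti's theorem for abstract finite exchangeable sequences," *Journal of Theoretical Probability*, 19, 589-608.

[18] Kolmogorov, A.N. and V.M. Tikhomirov (1959): "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Matematicheskikh Nauk*, 14, 3-86.

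[19] Masry, E. (1996): "Multivariate local polynomial regression for time series: Uniform strong consistency and rates," *Journal of Time Series Analysis*, 17, 571-599.

[20] Phong, D.H. and E.M. Stein (1997): "The Newton polyhedron and oscillatory integral operators," *Acta Mathematica*, 179, 105-152.

[21] Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009): "Semiparametric minimax rates," *Electronic Journal of Statistics*, 3, 1305-1321.

[22] Schmidt-Hieber, J. and P. Zamolodtchikov (2024): "Local convergence rates of the nonparametric least squares estimator with applications to transfer learning," *Bernoulli*, 30, 1845-1877.

[23] Stone, C.J. (1982): "Optimal global rates of convergence for nonparametric regression," *Annals of Statistics*, 10, 1040-1053.

[24] Yomdin, Y. (1984): "The set of zeroes of an 'almost polynomial' function," *Proceedings of the American Mathematical Society*, 90, 538-542.

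## 5 Appendix

Write $D=d-1$, and let $P_n$ be the empirical distribution of the regressors. Fix a smooth $\psi:R^d\to[0,1]$ that equals one on $[-1,1]^d$ and has support in $(-2,2)^d$. We use two elementary facts. For $h\le1$, $\|h^sg((\cdot-y)/h)\|_s\le\|g\|_s$. A sum of functions with disjoint supports has Hölder norm at most twice the largest of their norms.

**Proof of Theorem 1.** For (a), take $g$ admissible in (1) with $\varepsilon=n^{-1/2}$, and let $m=\pm\min(L,\sigma/2)g$. The two sample distributions have Kullback-Leibler divergence at most $1/2$, hence total variation distance at most $1/2$. Under one of them the error is at least $\min(L,\sigma/2)|g(x)|$ with probability at least $1/4$.

For the other parts we establish three facts, which are used again below.

*Duality.* For any probability measure $Q$ and any $\varepsilon>0$ there is $G\in L^2(Q)$ with

$$\sup_{\|g\|_s\le1}\Big|g(x)-\int Gg\,dQ\Big|+\varepsilon\|G\|_Q\le\omega_Q(x,\varepsilon). \tag{10}$$

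Indeed, give pairs $(g_1,g_2)$ the norm $\max(\|g_1\|_s,\|g_2\|_Q/\varepsilon)$. The functional $(g,g)\mapsto g(x)$ on the diagonal has norm $\omega_Q(x,\varepsilon)$. Its Hahn-Banach extension has the form $\Theta(g_1)+\int Gg_2\,dQ$ and norm $\|\Theta\|+\varepsilon\|G\|_Q$.

*Truncation.* If $Z_i$ are independent and $\sum EZ_i^2\le(L^2+\sigma^2)v^2$, then with probability at least $1-2e^{-\lambda}$,

$$\Big|\sum_i[Z_i]_{v/\sqrt\lambda}-\sum_iEZ_i\Big|\le C\sqrt\lambda\,v. \tag{11}$$

Truncation changes the mean by at most $(\sqrt\lambda/v)\sum EZ_i^2$, and Bernstein's inequality bounds the centered sum.

*Passage to the supremum.* Suppose an estimator takes values in $[-L,L]$ and is extended from the grid $n^{-1/s_0}Z^d$ by nearest points. Suppose that at each grid point its error is at most $A\omega_P(x,r_n)$ with probability at least $1-3e^{-\lambda_n}$, where $A\ge1$. Then with probability at least $1-Cn^{-2}$ its error is at most $CA\omega_P(x,r_n)$ for all $x\in R^d$.

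To see this, consider first a grid point with $P(x+[-2,2]^d)\le1/n$. The function $\psi(\cdot-x)/\|\psi\|_s$ shows that $\omega_P(x,r_n)\ge c$, so the bound is automatic. The probabilities $P(x+[-2,2]^d)$ sum over the grid to at most $Cn^{d/s_0}$. There are therefore at most $Cn^{1+d/s_0}$ other grid points, and a union bound handles them. Between any point and its nearest grid point, $m$ and $\omega_P(\cdot,r_n)$ change by at most $C/n$, while $\omega_P(\cdot,r_n)\ge r_n\ge1/n$.

Part (b) now follows from (10) with $Q=P$ and $\varepsilon=n^{-1/2}$. For (c), take $\varepsilon=(\lambda_n/n)^{1/2}$ at each grid point and apply (11) with $Z_i=Y_iG(X_i)/n$ and $v=\|G\|_P/\sqrt n$. Then clip to $[-L,L]$, use (2) and pass to the supremum. ■

The proof of Theorem 2 uses the following lemma. Write $\partial_v$ for the derivative along $v$, $|\nabla^jF(y)|=\sup_{|v|=1}|\partial_v^jF(y)|$, and $B(y,a)$ for the ball of radius $a$ about $y$.

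**Lemma 1** *There is $c_1\in(0,1)$, depending only on $(d,s)$, with the following property. Suppose the partial derivatives of $F$ of order $\ell$ have Hölder constant at most one for the exponent $s-\ell$, and $\max_{j\le\ell}|\nabla^jF(0)|=|\nabla^kF(0)|=1$ with $k\le\ell$.*

*(a) If $k=0$, then $|F|\ge1/2$ on $B(0,c_1)$.*

*(b) If $k\ge1$ and $0<h\le1$, the set $Z_h$ of points of $B(0,c_1)$ within distance $h$ of $\{|F|\le h^s\}$ has volume at most $Ch$.*

**Proof.** On $B(0,2)$ the derivatives of $F$ up to order $\ell$ are bounded and equicontinuous, uniformly over such $F$. This gives (a).

For (b), choose a unit vector $v_0$ with $|\partial_{v_0}^kF(0)|=1$, and let $V=v_0+c\{0,\dots,\ell\}^d$. If $c$ and $c_1$ are small, then

$$1/2\le|\partial_v^kF|\le2\quad\text{on }B(0,c_1),\text{ for all }v\in V. \tag{12}$$

A polynomial of degree at most $\ell$ is determined by its values on $V$. Hence $|\nabla^jF(y)|\le C\max_{v\in V}|\partial_v^jF(y)|$.

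For $y\in Z_h$, a Taylor expansion about $y$ gives
$$|F(y)|\le C\sum_{j=1}^\ell h^j|\nabla^jF(y)|+Ch^s.$$
By (12), the terms with $j>k$ and the term $h^s$ are at most a constant times the term $j=k$. Thus

$$|F(y)|\le Ch^j|\partial_v^jF(y)|\quad\text{for some }v\in V,\ 1\le j\le k. \tag{13}$$

Fix $v\in V$ and a chord of $B(0,c_1)$ in direction $v$, and let $\varphi(t)=F(y_0+tv)$ on this chord. By (12) and Rolle's theorem, $\varphi,\dots,\varphi^{(k-1)}$ have at most $k^2$ zeros in total. Let $\delta(t)$ be the distance from $t$ to these zeros and the ends of the chord. We claim that

$$|\varphi^{(j+1)}(t)|\le C|\varphi^{(j)}(t)|/\delta(t),\qquad 0\le j<k. \tag{14}$$

Call a function *steady* if its absolute value at $t'$ is at least a constant times its absolute value at $t$ whenever $|t'-t|\le\delta(t)/2$. By (12), $\varphi^{(k)}$ is steady.

Suppose $\varphi^{(j+1)}$ is steady. On $|t'-t|\le\delta(t)/2$ the function $\varphi^{(j)}$ is monotone and does not vanish. Integrating in the direction in which $|\varphi^{(j)}|$ decreases gives $|\varphi^{(j)}(t)|\ge c\,\delta(t)|\varphi^{(j+1)}(t)|$, which is (14) for this $j$. It bounds the derivative of $\log|\varphi^{(j)}|$ by $C/\delta$, so $\varphi^{(j)}$ is steady. Downward induction proves the claim.

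By (14), $|\varphi^{(j)}|\le C|\varphi|/\delta^j$. So (13) can hold in direction $v$ only where $\delta\le Ch$, a set of length at most $Ch$ on each chord. Fubini's theorem and a sum over $v\in V$ complete the proof. ■

**Proof of Theorem 2.** We show below that for each $x$ and $\lambda\ge1$, with probability at least $1-e^{-\lambda}$,

$$\omega_{P_n}\big(x,\sqrt{\lambda/n}\big)\le C(1+b_n/\lambda)^\gamma\,\omega_P\big(x,\sqrt{\lambda/n}\big). \tag{15}$$

This implies the theorem. By (10) with $Q=P_n$ and $w_i=G(X_i)/n$, the minimum of (4) is at most $\omega_{P_n}(x,\sqrt{\lambda/n})^2$. So the mean squared error of $\bar m(x)$ given the regressors is at most $C\omega_{P_n}(x,n^{-1/2})^2$. By (15) and (2),

$$\Pr\left(\omega_{P_n}(x,n^{-1/2})>Cb_n^\gamma\sqrt\lambda\,\omega_P(x,n^{-1/2})\right)\le e^{-\lambda}$$

for all $\lambda\ge1$, and integration gives (6).

At a grid point, apply (11) given the regressors, with $Z_i=w_iY_i$ and $v=|w|$. With probability at least $1-2e^{-\lambda_n}$, the error of $\hat m(x)$ is at most $C\omega_{P_n}(x,\sqrt{\lambda_n/n})$. Then (15), (2) and passage to the supremum give (7).

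It remains to prove (15). Put $K=K_0(1+b_n/\lambda)^\gamma$, where $K_0$ is a sufficiently large constant depending on $(d,s)$. The constants in Steps 1 to 3 do not depend on $K_0$.

*Step 1: Localization.* Let $\|g\|_s\le1$ and $g(x)>0$. Define

$$\rho=\max_{0\le j\le\ell}\left(|\nabla^jg(x)|/K\right)^{1/(s-j)},$$

and let $k$ attain the maximum. Then $0<\rho\le1$, and Lemma 1 applies to $F(y)=g(x+\rho y)/(K\rho^s)$. If $k\ge1$, then $s>1$ and

$$\rho^{s-1}\le\rho^{s-k}\le C/K. \tag{16}$$

Let $R$ be the cube centered at $x$ with side $r=2^{-i}$, where the integer $i\ge0$ satisfies $c_1\rho/(2\sqrt d)<r\le c_1\rho/\sqrt d$. On $R$ we have $|g|\le CKr^s$.

The function $\tilde g(y)=g(y)\psi(4(y-x)/r)$ is supported in $R$. Since $F\psi(4\rho\,\cdot/r)$ has Hölder norm at most $C$,

$$\tilde g(x)=g(x),\qquad|\tilde g|\le|g|,\qquad\|\tilde g\|_s\le CK. \tag{17}$$

*Step 2: Approximation in relative error.* Consider the dyadic subcubes $Q$ of $R$, those of level $j$ having side $h_j=r2^{-j}$. Write the Taylor polynomial of $g$ at the center $y_Q$ in the variable $(y-y_Q)/h_j$, and round its coefficients to multiples of $h_j^s$. The result $p_Q$ satisfies

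$$|g-p_Q|\le t_j:=C_1h_j^s\quad\text{on }Q,$$

with $C_1$ depending only on $(d,s)$. Take $K_0>8C_1$.

Call $Q$ *critical* if $\inf_Q|g|\le2t_j$. If $k=0$, Lemma 1(a) gives $|g|>4t_0$ on $R$, and no cube is critical. If $k\ge1$, the image of a critical cube under $y\mapsto(y-x)/\rho$ lies in $Z_h$ with $h=\sqrt d\,h_j/\rho$. Comparing volumes, there are at most $C2^{jD}$ critical cubes of level $j$.

For $J\ge0$, start from $R$ and repeatedly split every critical cube of level less than $J$. Let $\phi_J$ equal $p_Q$ on each terminal cube $Q$, and zero outside $R$. A terminal cube is either not critical or of level $J$, so

$$|\phi_J-g|\le\max(|g|/2,\ t_J)\quad\text{on }R. \tag{18}$$

We count the functions $\phi_J$ that can arise, as $g$ varies, for given $(i,J)$. There are at most $e^{C(1+i)}$ choices for $p_R$. The construction visits at most $C(J+2^{JD})$ cubes. For each one we record whether it is split. Given the polynomial of its parent, there are at most $C$ choices for its own polynomial, because the two differ by at most $Ch_j^s$ on the cube. The number of possible $\phi_J$ is therefore at most

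$$\exp\left(C(1+i+J+2^{JD})\right). \tag{19}$$

This collection does not depend on the sample.

*Step 3: From the sample to the population.* Define

$$\chi_0=\phi_0^2\,1(|\phi_0|>2t_0),\qquad\chi_J=\phi_J^2\,1(2t_J<|\phi_J|\le6t_{J-1}),\quad J\ge1.$$

By (18), $|\phi_J|>2t_J$ implies $|\phi_J|/2\le|g|\le2|\phi_J|$. Hence $\chi_J\le4g^2$, and for $J\ge1$ it vanishes unless $t_J<|g|\le12t_{J-1}$.

Conversely, (18) gives $g^2\le4\chi_0$ where $|g|>4t_0$, and $g^2\le4\chi_J$ where $4t_J<|g|\le4t_{J-1}$. So on $R$, for any $J^*\ge0$,

$$\sum_{J\ge0}\chi_J\le Cg^2,\qquad g^2\le4\sum_{J=0}^{J^*}\chi_J+16t_{J^*}^2. \tag{20}$$

If $0\le\chi\le b$, then $Ee^{-\chi(X_1)/b}\le\exp(-\int\chi\,dP/2b)$. By Markov's inequality, with probability at least $1-e^{-z}$,
$$n\int\chi\,dP\le2n\int\chi\,dP_n+2bz.$$
By (19) and a union bound, there is an event of probability at least $1-e^{-\lambda}$ on which, for all $i$, $J$ and $g$,

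$$n\int\chi_J\,dP\le2n\int\chi_J\,dP_n+C(\sup\chi_J)(\lambda+i+J+2^{JD}). \tag{21}$$

Here $\sup\chi_0\le CK^2r^{2s}$, and $\sup\chi_J\le Cr^{2s}2^{-2sJ}$ for $J\ge1$. Note also that $(1+i)r^{2s}\le C$.

*Step 4: Conclusion.* Work on this event, and suppose $n\|g\|_{P_n}^2\le\lambda$. If $k=0$, then $g^2\le4\chi_0$ on $R$, and (21) gives

$$n\int_Rg^2dP\le CK^2\lambda. \tag{22}$$

If $k\ge1$, then (20) and (21) give

$$n\int_Rg^2dP\le CK^2\lambda+Cr^{2s}\Big(\sum_{J=1}^{J^*}2^{J(D-2s)}+n2^{-2sJ^*}\Big).$$

Let $J^*\to\infty$ if $D<2s$, and otherwise take $J^*=\lceil D^{-1}\log_2n\rceil$. In each case the bracket is at most $Cb_n$. By the choice of $K$, $b_n\le\lambda K^{(4s-2)/(s-1)}$. By (16), $r^{2s}\le CK^{-2s/(s-1)}$. Thus $r^{2s}b_n\le CK^2\lambda$, and (22) holds again.

By (17) and (22), $\tilde g/(CK)$ is admissible in the definition of $\omega_P(x,\sqrt{\lambda/n})$. Hence $g(x)\le CK\omega_P(x,\sqrt{\lambda/n})$. Taking the supremum over $g$ proves (15). ■

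**Proof of Theorem 3.** We construct two priors on $(P,m)$ that give different values to $m(x)$ but almost the same distribution to the sample. By translation invariance we may choose $x$ freely for each $n$. In this proof constants may also depend on $\kappa$ and $t$.

*Step 1: The models.* Fix $\kappa'\in(\max(\kappa,0),\kappa_*)$. Write points of $R^d$ as $(u,z)\in R^D\times R$, and let $c_0=L/(2\|z\psi\|_s)$. For $\epsilon\in(0,1)$ set

$$K=n^{\kappa'},\qquad\theta=Kn^{-1/2},\qquad\rho=K^{-1/(s-1)},\qquad N=\lceil n^{(1+\epsilon)/D}\rceil^D,$$

$$H=\frac{\rho}{4N^{1/D}},\qquad A=n^{-\epsilon}H^s,\qquad\eta=\frac{c_0\theta}{A}.$$

At $\epsilon=0$, the exponent of $n$ in $K^2\eta^D$ would be
$$\kappa'\Big(2+\frac{D(2s-1)}{s-1}\Big)+s-\frac D2,$$
which is negative because $\kappa'<\kappa_*$. We can therefore fix $\epsilon>0$ such that

$$n\theta^2\eta^{D-\epsilon}=K^2\eta^{D-\epsilon}\to0. \tag{23}$$

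In particular $\eta\to0$, so $\theta\le H^s\le\min(H,\rho^s)$ for large $n$. Fix an integer $k>1/\epsilon$.

Divide $[\rho,2\rho]^D$ into $N$ cubes of side $4H$, with centers $u_j$. Let $\mathcal Z=[-1,1]^D\times\{-1,1\}$, with uniform distribution $U$. *Cell $j$* is the image of $\mathcal Z$ under $(v,\zeta)\mapsto(u_j+Hv,\theta\zeta)$.

The design $P$ gives mass $1/2$ to the origin and mass $1/(2N)$ to each cell. In the coordinates $(v,\zeta)$, its conditional distribution on cell $j$ is some $\pi_j\ge U/2$.

For $\tau\in\{0,1\}$ and polynomials $\Gamma_j$ on $R^D$ of degree at most $k$, let

$$m(u,z)=\tau c_0z\psi(u,z)+A\sum_{j=1}^N\Gamma_j\Big(\frac{u-u_j}{H}\Big)\psi\Big(\frac{u-u_j}{H},\frac zH\Big).$$

Take $x=(0,\theta)$. Then $m(0)=0$ and $m(x)=\tau c_0\theta$. On cell $j$,

$$m=A\big(\tau\eta\zeta+\Gamma_j(v)\big). \tag{24}$$

Writing $|\Gamma|$ for the Euclidean norm of the coefficients,

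$$\|m\|_s\le L/2+Cn^{-\epsilon}\max_j|\Gamma_j|. \tag{25}$$

*Step 2: The rate for known $P$.* We show that every such design satisfies

$$\omega_P(x,n^{-1/2})\le Cn^{-1/2}. \tag{26}$$

Let $\|g\|_s\le1$ and $\|g\|_P\le n^{-1/2}$. Then $|g(0)|\le Cn^{-1/2}$.

Let $\Omega=\bigcup_j(u_j+[-H,H]^D)$, which occupies a fraction $2^{-D}$ of $[\rho,2\rho]^D$. The quotient $(g(u,\theta)-g(u,-\theta))/2\theta$ has root mean square at most $C/K$ over $\Omega$. It differs from $\partial_zg(u,0)$ by at most $C\theta^{\min(s,2)-1}\le C/K$. In turn, $\partial_zg(u,0)$ differs from its Taylor polynomial $p(u)$ at zero, of degree $\ell-1$, by at most $C\rho^{s-1}=C/K$. So $p$ has root mean square at most $C/K$ over $\Omega$.

For polynomials of bounded degree and unit coefficient norm, the volume of the subset of $[1,2]^D$ where the absolute value is below $\delta$ tends to zero uniformly as $\delta\to0$, by compactness. Applying this to a multiple of $p(\rho\,\cdot)$ gives $|\partial_zg(0)|=|p(0)|\le C/K$. A Taylor expansion now gives $|g(x)|\le Cn^{-1/2}+C\theta/K$, which is (26).

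*Step 3: A signed representation.* Let $a=(a_1,\dots,a_k)$ be independent draws from $U$. Let $W$ be uniform on $[0,1/(2k)]^k$ and independent of $a$. For $w\in R^k$ put

$$\pi_{w,a}=\Big(1-\sum_lw_l\Big)U+\sum_lw_l\delta_{a_l}.$$

Then $\pi_{W,a}\ge U/2$. In contrast, for $w$ in the simplex $S=\{w\ge0:\sum_lw_l=1\}$, the measure $\pi_{w,a}$ is carried by the atoms $a_l$.

Let $\Lambda_r=E\pi_{W,a}^{\otimes r}$. We claim there are a finitely supported signed measure $\nu$ on $S$ and a polynomial $\varphi$, not depending on $n$, such that for $1\le r\le k$,

$$\Lambda_r=\int E\pi_{w,a}^{\otimes r}\,\nu(dw), \tag{27}$$

$$E\left(\varphi(W)\pi_{W,a}^{\otimes r}\mid a\right)=\int\pi_{w,a}^{\otimes r}\,\nu(dw), \tag{28}$$

$$E\pi_{w,a}^{\otimes r}\le C\Lambda_r\quad\text{for }w\in S. \tag{29}$$

After averaging over $a$, a sample from $\pi_{w,a}$ is described by its pattern of ties. Given the pattern, its distinct values are independent draws from $U$. Under $\Lambda_r$ every pattern has positive probability. This proves (29).

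For any probability measure $\pi$, let $\hat\pi_j$ be the empirical measure of $j$ independent draws from it. When $k$ indices are sampled with replacement from $j$, a given partition into $b$ blocks has probability $j(j-1)\cdots(j-b+1)/j^k$. So $E\hat\pi_j^{\otimes k}$ is a polynomial in $1/j$ of degree at most $k-1$, with constant term $\pi^{\otimes k}$. Lagrange interpolation gives
$$\pi^{\otimes k}=\sum_{j=1}^k\alpha_jE\hat\pi_j^{\otimes k},$$
with numbers $\alpha_j$ that do not depend on $\pi$.

Apply this to $\pi=\pi_{W,a}$ and average. By the description in terms of ties, $\hat\pi_j$ is then distributed as $\pi_{W_j,a}$, where $W_j$ is independent of $a$ and takes finitely many values in $S$. Let $\nu$ be the combination of the laws of the $W_j$ with coefficients $\alpha_j$. This proves (27) for $r=k$, and marginals give $r<k$.

Finally, choose $\varphi$ so that $E\varphi(W)p(W)=\int p\,d\nu$ for all polynomials $p$ of degree at most $k$. This is possible because $Ep(W)p'(W)$ is an inner product on that space. Since $\pi_{w,a}^{\otimes r}$ is polynomial in $w$ of degree at most $k$, (28) follows.

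*Step 4: The priors.* Write $a_l=(v_l,\zeta_l)$. The polynomial

$$I_a(v)=\sum_l\zeta_l\prod_{l'\ne l}\frac{(v-v_{l'})'(v_l-v_{l'})}{|v_l-v_{l'}|^2}$$

satisfies $I_a(v_l)=\zeta_l$ and $|I_a|\le C\sum_l\prod_{l'\ne l}|v_l-v_{l'}|^{-1}$. Conditioning on $v_l$ in each term shows that $E|I_a|^{D-\epsilon}<\infty$.

Let $\bar\varphi=1+\max_{[0,1/(2k)]^k}|\varphi|$. Call $a$ *bad* if $\eta|I_a|>1/(2\bar\varphi)$. By Markov's inequality,

$$\Pr(a\text{ bad})\le C\eta^{D-\epsilon}. \tag{30}$$

Set $\Delta_a=0$ if $a$ is bad, and $\Delta_a=\eta I_a$ otherwise.

Let $q(\Gamma)$ be the density proportional to $e^{-|\Gamma|}$ on polynomials of degree at most $k$. Under prior $\tau$, draw $(W,a,\Gamma)$ independently for each cell $j$, and set $\pi_j=\pi_{W,a}$ and $\Gamma_j=\Gamma$. The pair $(W,a)$ is as in Step 3. Given it, $\Gamma$ has density

$$q(\Gamma)+\tau\varphi(W)\big(q(\Gamma+\Delta_a)-q(\Gamma)\big). \tag{31}$$

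This integrates to one. It lies between $0$ and $2q$, because $|q(\Gamma+\Delta_a)/q(\Gamma)-1|\le1/\bar\varphi$. Hence $\max_j|\Gamma_j|=O_p(\log n)$. By (25), $\|m\|_s\le L$ with probability tending to one under both priors.

*Step 5: The priors cannot be distinguished.* Condition on which cell, or the origin, contains each $X_i$. These labels have the same distribution for every $(P,m)$ above. Given the labels, the data in different cells are independent, and the data at the origin have the same law under both priors. The probability that some cell contains more than $k$ observations is at most $N(n/N)^{k+1}\le n^{1-k\epsilon}\to0$.

Consider a cell with $r$ observations, $1\le r\le k$. Let $\xi\in\mathcal Z^r$ be their positions and $\zeta\in\{-1,1\}^r$ the vector of last coordinates. Let $Q_\tau$ be the law of the positions and responses under prior $\tau$. Then $Q_0=\Lambda_r(d\xi)f_\xi(y)dy$, where $f_\xi$ is the $N(0,\sigma^2I_r)$ density convolved with the law of the values of $A\Gamma$ at $\xi$, for $\Gamma\sim q$.

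By (27), (28) and (31), the joint law of $(\xi,\Gamma)$ under prior one is

$$\int E\left(\pi_{w,a}^{\otimes r}(d\xi)\,q(\Gamma+\Delta_a)\right)\nu(dw)\,d\Gamma.$$

In this expression $w\in S$, so every position is one of the atoms of $a$. Substitute $\Gamma'=\Gamma+\Delta_a$, which has density $q$. By (24), the mean response at a position is $A\Gamma'$ if $a$ is not bad. If $a$ is bad, the vector of means is shifted by $c_0\theta\zeta$. Using (27) again,

$$Q_1-Q_0=\beta(d\xi)\big(f_\xi(y-c_0\theta\zeta)-f_\xi(y)\big)dy,\qquad\beta=\int E\left(\pi_{w,a}^{\otimes r}1(a\text{ bad})\right)\nu(dw).$$

By (29), $|d\beta/d\Lambda_r|\le C$. The total variation of $\beta$ is at most $C\Pr(a\text{ bad})$.

Convolution does not increase the chi-square divergence. So the divergence of $f_\xi(\cdot-c_0\theta\zeta)$ from $f_\xi$ is at most $\exp(kc_0^2\theta^2/\sigma^2)-1\le C\theta^2$. Together with (30), this gives

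$$\chi^2(Q_1,Q_0)\le C\theta^2\int\Big(\frac{d\beta}{d\Lambda_r}\Big)^2d\Lambda_r\le C\theta^2\eta^{D-\epsilon}.$$

At most $n$ cells are occupied. When none contains more than $k$ observations, the conditional divergence for the whole sample is at most $\exp(Cn\theta^2\eta^{D-\epsilon})-1$, which tends to zero by (23). The total variation distance between the two sample distributions therefore tends to zero.

Consequently any estimator, even a randomized one, errs by at least $c_0\theta/2$ with probability at least $1/2-o(1)$ under one of the priors. The same is then true for some $(P,m)$ with $\|m\|_s\le L$. By (26) and (2), $\theta\ge cK(\log n)^{-1/2}\omega_P(x,r_n)$. Since $\kappa'>\kappa$, (8) follows.

*Step 6: Smooth densities.* Let $n_0=\lceil n^{1/(d+t+2)}\rceil$, and take $(P,m)$ from the construction for sample size $n_0$, with $\|m\|_s\le L$. Let $P^*$ be the law of $X+V/n_0$, where $X\sim P$ and $V$ is independent with density proportional to $\psi$. Let $P_0$ have a fixed smooth density with compact support disjoint from $[-2,2]^d$, so that $m=0$ on that support. Put

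$$P'=\frac{n_0}{2n}P^*+\frac1{n^2}N(0,I_d)+\Big(1-\frac{n_0}{2n}-\frac1{n^2}\Big)P_0.$$

Its density is positive and has Hölder norm of order $t$ at most $C+Cn_0^{1+d+t}/n\le B$.

If $\|g\|_s\le1$, then $\|g\|_P\le\|g\|_{P^*}+C/n_0$. Hence $\omega_{P'}(x,n^{-1/2})\le C\omega_P(x,n_0^{-1/2})$.

A sample of size $n$ from $(P',m)$ can be simulated from a sample of size $n_0$ from $(P,m)$, up to a vanishing total variation error. With probability tending to one, the normal component is not drawn and $P^*$ is drawn at most $n_0$ times. Observations from $P_0$ have a known law. Observations from $P^*$ are obtained by adding $V/n_0$ to the given regressors and keeping the responses. This misstates each mean by at most $C/n_0$, for a total Kullback-Leibler divergence of at most $C/n_0$.

Step 5 therefore gives (8) for the designs $P'$, with any $\kappa<\kappa'/(d+t+2)$. ■

**Proof of Theorem 4.** Suppose $f\ge\delta$ on a ball of radius $h$ contained in $B(x,4h)$. If $\|g\|_s\le1$, its Taylor polynomial at $x$ is within $Ch^s$ of $g$ on this ball. Equivalence of norms on polynomials gives

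$$\omega_P(x,r_n)\le C\left(h^s+r_n(\delta h^d)^{-1/2}\right). \tag{32}$$

For (a), constants may depend on $f$. Since $f\ge0$ has bounded second derivatives, $|\nabla f|^2\le Cf$. So $f(x)\ge\delta_n$ implies $f\ge\delta_n/2$ on $B(x,c\sqrt{\delta_n})$. Use (32) with $h=\min\{(r_n^2/\delta_n)^{1/(2s+d)},c\sqrt{\delta_n}\}$, and apply (7).

For (b), let $h=A\log\log n/\sqrt{\log n}$ with $A$ large. The normal tail bound gives $\max_i|X_i|\le\sqrt{2\log n}+h$ with probability tending to one. For every $x$ in this range, $B(x,4h)$ contains a ball of radius $h$ inside $\{|y|\le\sqrt{2\log n}-h\}$. There $f\ge cn^{-1}(\log n)^{A}$. For large $A$ the second term of (32) is smaller than the first, and (7) completes the proof. ■

**Proof of Theorem 5.** Let $M=\lfloor n^{1/8}\rfloor$, $h=M^{-3/2}$ and $\theta=(M/n)^{1/2}$, so that $\theta^2\le h^4/M$. For $j=1,\dots,M$ put $y_j=(jh,j^2h^2)$ and $y_j^\pm=y_j\pm(0,\theta)$. Let $P$ give mass $1/2$ to the origin and $1/(4M)$ to each $y_j^\pm$. Take $x=(0,\theta)$.

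If $\|g\|_s\le1$, the gradient of $g$ is Lipschitz, and so for each $j$

$$g(x)=g(0)+\tfrac12\big(g(y_j^+)-g(y_j^-)\big)+O(\theta M^{-1/2}).$$

Averaging over $j$ gives $\omega_P(x,n^{-1/2})\le Cn^{-1/2}$.

Let $w_i=K_il(X_i)$, and let $W_j^\pm$ be the total weight at $y_j^\pm$. Call $j$ *split* if $W_j^+W_j^-<0$. The line $l=0$ then passes within vertical distance $\theta$ of $y_j$. Of any three points $y_j$, the middle one lies at least $h^2>2\theta$ below the chord joining the others. So at most two indices are split.

For independent random signs $\xi_j$ and a small constant $c_0$, define at $y=(u,z)$

$$m_\xi(y)=c_0\Big((z-u^2)\psi(y)+h^2\sum_j\xi_j\psi\big(4(y-y_j)/h\big)\Big).$$

These functions satisfy Assumption 2. Also $m_\xi(0)=0$, $m_\xi(x)=c_0\theta$ and $m_\xi(y_j^\pm)=c_0(\pm\theta+h^2\xi_j)$.

Let $S_1$ and $S_2$ be the sums of $W_j^+-W_j^-$ over the indices that are not split and split, respectively. Given the regressors, the mean squared error averaged over $\xi$ equals

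$$c_0^2\theta^2(1-S_1-S_2)^2+c_0^2h^4\sum_j(W_j^++W_j^-)^2+\sigma^2\sum_iw_i^2.$$

If $j$ is not split, $|W_j^+-W_j^-|\le|W_j^++W_j^-|$. The second term is therefore at least $c_0^2h^4S_1^2/M\ge c_0^2\theta^2S_1^2$.

With probability tending to one, each $y_j^\pm$ is observed at most $n/M$ times. The third term is then at least $\sigma^2\theta^2S_2^2/4$.

Since $(1-S_1-S_2)^2+S_1^2+S_2^2\ge1/3$, some $m_\xi$ has mean squared error at least $c\theta^2=cM/n$. This is at least $cn^{1/8}\omega_P(x,n^{-1/2})^2$. ■
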